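\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L_p}}

\begin{document}

\title{State tomography with optimal error bounds in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projected least squares (PLS) estimates a quantum state with non-asymptotic
error bars, but it builds and diagonalizes a $d\times d$ matrix. For low-rank
states, this can cost far more than reading the data. We show that the PLS
error bound of Gu\c{t}\u{a}, Kahn, Kueng and Tropp is attained by an iterated
estimator that never forms this matrix. For stabilizer measurements and Pauli
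observables, its runtime is linear in the number $n$ of copies, up to
logarithms. For Pauli basis measurements it is $\Ot(n^{1.12})$. The
measurements are nonadaptive and the rank need not be known. A measurement with
circuits of polylogarithmic size also removes the factor $\log d$ from the
sample complexity: a rank-$r$ state is reconstructed to trace-norm error
$\epsilon$ from $O(r^2d/\epsilon^2)$ copies in total time
$\Ot(r^2d/\epsilon^2)$. Among nonadaptive single-copy protocols, the first
figure is optimal up to a constant and the second up to logarithms. To our
knowledge, nearly optimal runtime was previously available only for pure states.
\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography consumes two resources: copies of the unknown state,
and the time needed to turn the outcomes into an estimate. The first is well
understood. If copies are measured individually and nonadaptively, then
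$\Theta(r^2d/\epsilon^2)$ of them are necessary and sufficient to learn a
rank-$r$ state in dimension $d$ to trace-norm error $\epsilon$
\cite{KRT,Haah,LN}; see also \cite{NZ}. Gu\c{t}\u{a}, Kahn, Kueng and Tropp
\cite{GKKT} showed that projected least squares (PLS) comes close to this rate.
Their main theorem gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\|\hat\rho_{\rm PLS}-\rho\|_1\le r\sqrt{43\,g(d)\log(d/\delta)/n}.
\end{equation}
Here $g(d)=2d$ for 2-designs, $g(d)=d^2$ for Pauli observables and $g(d)=3^k$
for Pauli bases on $k$ qubits. Their second theorem removes the factor $\log d$
for the uniform POVM.

Less is known about time. PLS stores $d^2$ numbers and spends $O(d^3)$
operations on its projection, although a state of constant rank has $O(d)$
parameters. Recent work reduces the depth of the measurement circuits
\cite{CK,Zhao}. The method of Brand\~ao, Kueng and Fran\c{c}a \cite{BKF} uses
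few bases and little memory, but its stated runtime is quadratic in $d$ and its
sample complexity is not optimal in $\epsilon$. The closest earlier result is
due to Grewal, Gupta, He, Sen and Singhal \cite{Grewal}. They learn \emph{pure}
states from Pauli bases with $\Ot(d/\epsilon^2)$ copies and time. Their
algorithm extends to mixed states through random purification \cite{PSTW}, which
requires a joint operation on many copies.

In this work, we obtain nearly optimal runtime at every rank with single-copy
measurements. The guarantee holds in operator norm for all states, so it also
covers approximately low-rank states and yields confidence regions. Our second
result attains the optimal number of copies with no logarithmic loss. In this
respect it improves on \cite{Grewal} even for pure states, at the price of
entangling gates within each copy.

\subsection{Background and estimator}

Let $d=2^k$. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace,
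Frobenius and operator norms, and $\sigma_r(\rho)$ for the sum of all but the
$r$ largest eigenvalues of $\rho$. The letter $C$ denotes absolute constants,
and $\Ot$ hides powers of $\log(nd/\delta)$. Time counts exact arithmetic
operations and draws of uniform or Gaussian numbers. As in \cite{GKKT},
diagonalizing an $s\times s$ matrix is charged $O(s^3)$. States of rank $s$ are
stored as $FF^\dagger$ with $F\in\mathbb{C}^{d\times s}$.

A \emph{setting} $a$ is a projective measurement $\{M_{a,o}\}_o$, drawn
uniformly from a given family. The least-squares estimator replaces each outcome
by a hermitian matrix $X_{a,o}$ and averages. Define
\[
Y_a(A)=\sum_o\tr(M_{a,o}A)\,X_{a,o}.
\]
Unbiasedness means that $\E_aY_a(A)=A$.

Averaging over few settings gives a matrix that can be applied to vectors
quickly. It also creates an error that does not decrease with the number of
shots. We control this error by estimating the \emph{residual} $\rho-\omega$,
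where $\omega$ is a previous estimate. Measure $m$ copies in one random setting
$a$ and put
\begin{equation}\label{eq:Z}
Z=\frac1m\sum_{t=1}^mX_{a,o_t}-Y_a(\omega).
\end{equation}
Repeat this for $B$ independent settings and form
\begin{equation}\label{eq:L}
\hat L=\omega+\frac1B\sum_{i=1}^Bc_T(Z_i),
\end{equation}
where $c_T$ clips eigenvalues to $[-T,T]$. Then project $\hat L$ onto the states
supported on a small subspace. Table~\ref{tab:box} summarizes the procedure. The
parameters do not depend on the outcomes, so all measurements can be made before
any processing begins.

\begin{table}[h]
\fbox{\parbox{0.92\textwidth}{\raggedright
\textbf{Iterated PLS estimator $\hat\rho_n$.} Let $r_0\le d$ be a bound on the
rank; take $r_0=d$ if none is known. Start from $\omega_0=\proj{0}$. In round
$j=1,\dots,J$, set $\eta=2^{-j-4}$ and $s=\min\{r_0,1/\eta\}$.
\begin{itemize}
\item Form $\hat L$ by \eqref{eq:Z} and \eqref{eq:L}, using unused data,
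$\omega=\omega_{j-1}$ and the parameters \eqref{eq:parameters}.
\item Find an $s$-dimensional subspace by randomized subspace iteration on
$\hat L$.
\item Let $\omega_j$ be the state on this subspace that is closest to $\hat L$
in Frobenius norm.
\end{itemize}
Return $\hat\rho_n=\omega_J$.}}
\caption{The estimator. The number $J$ of rounds is fixed in
Appendix~\ref{app:main}.}\label{tab:box}
\end{table}

The ingredients have well-known origins. Correcting a residual with fresh
measurements is the idea of Gross's golfing scheme \cite{Gross}. Alternating
such steps with low-rank truncation is singular value projection \cite{JMD}.
Spectral truncation of heavy-tailed matrices follows Minsker \cite{Minsker}, and
the variance caused by reusing settings is studied in \cite{HW}. We use subspace
iteration as in \cite{HMT}; the authors of \cite{GKKT} suggested that such
methods might accelerate PLS.

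\section{Results}

\subsection{Error bounds, confidence regions and runtime for $\hat\rho_n$}

Two numbers describe each measurement family. The factor $g$ controls shot noise
and is the one in \eqref{eq:source}. The factor $h$ controls the error from
using few settings.
\begin{center}
\begin{tabular}{l|c|c|c}
measurement & $g$ & $h$ & runtime\\ \hline
stabilizer bases & $2d$ & $3$ & $\Ot(n)$\\
Pauli observables & $d^2$ & $d$ & $\Ot(n)$\\
Pauli bases & $3^k$ & $(1+2^{-1/2})^k$ & $\Ot(n^{1.12})$
\end{tabular}
\end{center}

\begin{theorem}[Error bound and cost of $\hat\rho_n$]\label{thm:main}
Fix one of these families, $n\ge g$ and $\delta\in(0,1/2]$. For every state
$\rho$ of rank at most $r_0$, iterated PLS uses at most $n$ copies and, with
probability at least $1-\delta$, obeys
\begin{equation}\label{eq:guarantee}
\|\hat\rho_n-\rho\|_\infty\le\tau,\qquad
\|\hat\rho_n-\rho\|_1\le2r\tau+2\min\{\sigma_r(\rho),\sigma_r(\hat\rho_n)\}
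\quad\text{for all }r,
\end{equation}
where $\tau=C\sqrt{g\log(d/\delta)/n}$. With $s_*=\min\{r_0,\sqrt{n/g}\}$, it
uses $\Ot(hs_*)$ settings, $\Ot(hds_*)$ memory and $\Ot(n+hds_*^2)$ time. In
particular, the tabulated runtimes hold without any assumption on the rank.
\end{theorem}

For $r=\mathrm{rank}(\rho)$ this is \eqref{eq:source}, up to the constant. The
error bars can be computed from the estimate itself.

\begin{corollary}[Confidence region]\label{cor:confidence}
Take $r_0=d$ and let $R=\min_r\{2r\tau+2\sigma_r(\hat\rho_n)\}$. For every state
$\rho$, with probability at least $1-\delta$,
\[
\|\hat\rho_n-\rho\|_1\le R\le4\,\mathrm{rank}(\rho)\,\tau .
\]
\end{corollary}

Three points deserve comment.
\begin{itemize}
\item[(i)] \emph{Nearly optimal time.} For $r\le d/3$ and small $\epsilon$,
nonadaptive single-copy tomography needs $\Omega(r^2d/\epsilon^2)$ copies. With
two-outcome measurements it needs $\Omega(r^2d^2/\epsilon^2)$ \cite{LN}. Each
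copy costs at least one step, so the first two rows are optimal up to logarithms.
\item[(ii)] \emph{Few settings.} If the rank $r$ is known, $\Ot(r)$ stabilizer
bases suffice. Once the outcomes are counted, the remaining work is $\Ot(dr^2)$
and depends only polylogarithmically on the accuracy.
\item[(iii)] \emph{Scope.} Every copy is measured in a uniformly random setting,
but only a few settings are drawn and each is reused. This allocation differs
from that of \cite{GKKT}. It cannot work for every 2-design: a vector from one
mutually unbiased basis looks maximally mixed in all the others. For Pauli bases
we do not reach linear time. We also retain the sample complexity of
\cite{GKKT}, which has been improved for pure states \cite{Grewal} and for high
rank \cite{Yu}.
\end{itemize}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Suppose that $\|\rho-\omega\|_\infty=O(\eta)$. Both matrices are states, so
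$\|\rho-\omega\|_2^2=O(s\eta^2)$. The second moment of $Z$ is therefore
$O(hs\eta^2+g/m)$. Hence $B=\Ot(hs)$ settings and $\Ot(g/\eta^2)$ copies give
$\|\hat L-\rho\|_\infty\le\eta$. At most $s$ eigenvalues of $\hat L$ then exceed
$2\eta$ in modulus, and $\Ot(s)$ matrix-vector products suffice for the
projection. Each product costs $\Ot(Bd)$, and each round halves the error bound.
The appendix contains the full proof.
\end{proof}

\subsection{Optimal sample complexity for a block measurement}

The factor $\log d$ in Theorem~\ref{thm:main} can be removed without giving up
speed. Put $p=2\lceil\log(4(n+d)/\delta)\rceil$ and let $b$ be the least power
of two with $b\ge p^3$. Apply
\begin{equation}\label{eq:frame}
U=HD_2HD_1V
\end{equation}
to the state. Here $V$ is a uniformly random Clifford unitary, $H$ is the
$k$-qubit Hadamard transform, and each $D_i$ is diagonal with $2p$-wise
independent uniform signs. The three random factors are independent. Measure the
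last $\log_2b$ qubits in a Haar-random basis and the others in the computational
basis. The \emph{frame} $U$ is reused, whereas the small Haar-random basis is
drawn anew for every copy. Because of $V$, the averaged measurement of each copy
is a 2-design POVM. If $p^3>d$, we use the uniform POVM instead.

\begin{theorem}[Optimal copies in nearly linear time]\label{thm:optimal}
Let $n\ge d$ and $\delta\in(0,1/2]$. For this nonadaptive measurement there is
an estimator that uses at most $n$ copies and, for every state $\rho$, obeys
\eqref{eq:guarantee} with probability at least $1-\delta$, where
\[
\tau=C\sqrt{\frac{d+\log(1/\delta)}{n}}.
\]
The classical runtime and the total number of one- and two-qubit gates are both
$\Ot(n)$.
\end{theorem}

Thus $O(r^2(d+\log(1/\delta))/\epsilon^2)$ copies suffice at rank $r$. This is
the rate that \cite{GKKT} obtains from the uniform POVM, where merely writing
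down one outcome takes $d$ numbers.

\begin{proof}[Proof sketch for Theorem~\ref{thm:optimal}]
The random signs flatten the residual, which makes clipping unnecessary. Within
a block, a rescaled outcome is a Gaussian vector apart from one coordinate. The
main part of the shot noise thereby reduces to Gaussian matrices whose weak
variance is smaller than their variance bound by a factor $b$. The inequality of
Bandeira, Boedihardjo and van Handel \cite{BBvH} bounds such matrices without a
dimensional factor.
\end{proof}

\section{Algorithmic considerations}\label{sec:algorithm}

\subsection{Explicit formulas for the residuals}

For a basis $|v_o\rangle=U^\dagger|o\rangle$, let $f$ be the vector of observed
frequencies and let $\pi_o=\langle v_o|\omega|v_o\rangle$. The matrices
$X_{a,o}$ below are those of \cite{GKKT}.

\paragraph{Stabilizer bases.} Here $U$ is a random Clifford unitary and
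$X_{a,o}=(d+1)\proj{v_o}-\I$. Thus
\[
Z=(d+1)\,U^\dagger\mathrm{diag}(f-\pi)\,U .
\]
One can sample $U$ as a circuit of $O(k^2)$ gates in polynomial time \cite{BM}.
Applying it to a vector costs $O(dk^2)$.

\paragraph{Pauli observables.} The setting is one of the $d^2$ Pauli matrices
$W$, the outcome is $o=\pm1$, and $X_{W,o}=d\,oW$. If $\bar o$ is the mean
outcome, then $Z=d(\bar o-\tr(W\omega))W$.

\paragraph{Pauli bases.} Here $U$ is a product of single-qubit gates and
$X_{a,o}=\bigotimes_{l=1}^k(3\proj{v_{a_l,o_l}}-\I)$. Thus
\[
Z=U^\dagger\mathrm{diag}\left(
\begin{pmatrix}2&-1\\-1&2\end{pmatrix}^{\otimes k}(f-\pi)\right)U .
\]

In every case, clipping acts on explicitly known eigenvalues. If $\omega$ has
rank at most $s$, then $c_T(Z)$ is obtained from the counts in time $\Ot(ds)$.
It occupies $\Ot(d)$ memory and is applied to a vector in time $\Ot(d)$.

\subsection{Explicit formula for the projection step}

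Let $\delta'$ be the permitted failure probability and
$q=\lceil\log_2(3d^2/\delta')\rceil$. Draw a $d\times s$ matrix $\Omega$ of
independent standard complex Gaussians. Compute a $d\times s$ isometry $Q$ whose
range contains that of $\hat L^q\Omega$, and return
\begin{equation}\label{eq:projection}
\omega'=Q\,[Q^\dagger\hat LQ-x_0\I]_+\,Q^\dagger .
\end{equation}
Here $[\cdot]_+$ is the positive part, and $x_0\in\mathbb{R}$ is fixed by
$\tr\,\omega'=1$. This is the usual projection onto states \cite{SGS}, carried
out in dimension $s$.

\subsection{Runtime analysis}

A round counts $Bm$ outcomes, prepares $B$ residuals and applies $\hat L$ to
$(q+1)s$ vectors. Orthonormalization and diagonalization add $O(ds^2)$
operations. The total is
\begin{equation}\label{eq:cost}
\Ot(Bm+Bds+ds^2)\ \text{time}\qquad\text{and}\qquad\Ot(Bd+ds)\ \text{memory}.
\end{equation}

\section{Conclusion and Outlook}

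Optimal single-copy tomography need not take much longer than collecting the
data. This holds at every rank and requires neither adaptivity nor prior
knowledge of the state.

\paragraph*{Outlook:} We have not optimized the constants, analyzed rounding
errors or run simulations. Whether the bound \eqref{eq:source} for Pauli bases
can be attained in time $\Ot(n)$ at every rank is not settled here.

\appendix
\section*{Appendix}

\paragraph*{Outline:} Appendix~\ref{app:moments} computes second moments for the
three families. Appendix~\ref{app:concentration} shows that $\hat L$ is close to
$\rho$, and Appendix~\ref{app:conversion} turns $\hat L$ into a state of low
rank. Appendix~\ref{app:main} combines these steps to prove
Theorem~\ref{thm:main}. Appendix~\ref{app:block} proves
Theorem~\ref{thm:optimal}.

\section{Second moments of the least-squares matrices}\label{app:moments}

\begin{lemma}\label{lem:moments}
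For each of the three families, $\E_aY_a(A)=A$. For every state $\rho$ and every
traceless hermitian $\Delta$,
\[
\E_\rho X_{a,o}^2\preceq g\,\I,\qquad
\E_aY_a(\Delta)^2\preceq h\|\Delta\|_2^2\,\I .
\]
Here $\E_\rho$ averages over the setting and the outcome.
\end{lemma}

These estimates are known, and we include proofs for convenience. The first is
from \cite{GKKT}. The second is a bound on the shadow norm of \cite{HKP}. Its
constant for Pauli bases is reported in \cite{Senge} and sharpens a bound of
\cite{ADLY}.

\begin{proof}
\emph{Stabilizer bases.} Stabilizer states form a 3-design \cite{KG}, so their
first three moments agree with those of a Haar-random vector. This gives
unbiasedness and
\[
\E_\rho X_{a,o}^2=(d-1)\rho+d\,\I,\qquad
\E_aY_a(\Delta)^2=\frac{d+1}{d+2}\left(\|\Delta\|_2^2\,\I+2\Delta^2\right).
\]

\emph{Pauli observables.} We have $Y_W(A)=d\,\tr(WA)W$ and $X_{W,o}^2=d^2\I$.
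Orthogonality of the Pauli matrices gives unbiasedness and
$\E_WY_W(\Delta)^2=\sum_W\tr(W\Delta)^2\,\I=d\|\Delta\|_2^2\,\I$.

\emph{Pauli bases.} The map $Y_a$ multiplies a Pauli matrix of weight $w$ by
$3^w$ if that matrix is diagonal in the basis $a$, and annihilates it otherwise.
The first case has probability $3^{-w}$, which proves unbiasedness. On one
qubit, $X_{a,o}^2=3\proj{v_{a,o}}+\I$. Hence
$\E_\rho X_{a,o}^2=\Phi^{\otimes k}(\rho)$ with $\Phi(A)=A+2\,\tr(A)\I$. Every
marginal of $\rho$ has operator norm at most one, so expanding the tensor power
gives the bound $3^k$.

The map $Y_a$ is self-adjoint and $Y_a(M_{a,o})=X_{a,o}$. Therefore
$Y_a(\Delta)=\sum_o\tr(X_{a,o}\Delta)M_{a,o}$. For any state $\varphi$,
\[
\tr\left(\varphi\,\E_aY_a(\Delta)^2\right)
=\E_\varphi\,\tr(X_{a,o}\Delta)^2
=\langle\Delta,\mathcal G_\varphi\Delta\rangle,
\]
where $\mathcal G_\varphi=\E_\varphi|X_{a,o})(X_{a,o}|$ and $|X)$ is $X$ viewed
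as a vector. For one qubit with Bloch vector $\beta$, the normalized Pauli basis
gives
\[
\mathcal G_\varphi=\frac12\begin{pmatrix}1&\beta^T\\ \beta&3\,\I_3\end{pmatrix},
\qquad
\|\mathcal G_\varphi\|_\infty=1+\tfrac12\sqrt{1+|\beta|^2}\le1+2^{-1/2}.
\]
For $k$ qubits, condition on the setting and outcome $u$ of the first qubit.
Then
$\mathcal G_\varphi=\sum_u\Pr[u]\,|X_u)(X_u|\otimes\mathcal G_{\varphi_u}$,
where $\varphi_u$ is the conditional state. All factors are positive
semidefinite, so induction gives
$\|\mathcal G_\varphi\|_\infty\le(1+2^{-1/2})^k$.
\end{proof}

\section{Concentration of the clipped estimator in operator norm}
\label{app:concentration}

We first recall \cite[Lemma~2]{GKKT}: any two states obey
\begin{equation}\label{eq:trace}
\|\rho-\omega\|_1\le2r\|\rho-\omega\|_\infty
+2\min\{\sigma_r(\rho),\sigma_r(\omega)\}.
\end{equation}
Indeed, let $\rho_r$ be the truncation of $\rho$ to its $r$ largest eigenvalues.
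The matrix $\rho_r-\omega$ has at most $r$ positive eigenvalues, each at most
$\|\rho-\omega\|_\infty$. Moreover,
$\frac12\|\rho-\omega\|_1=\tr[\rho-\omega]_+\le\tr[\rho_r-\omega]_++\sigma_r(\rho)$.
Exchanging the two states completes the argument.

Fix a round with its values $\eta\le1/32$ and $s=\min\{r_0,1/\eta\}$. Suppose
that $\omega$ is a state and that $\Delta=\rho-\omega$ obeys
$\|\Delta\|_\infty\le32\eta$. By \eqref{eq:trace},
\begin{equation}\label{eq:frobenius}
\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1
\le32\eta\min\{2,64r_0\eta\}\le2^{11}s\eta^2 .
\end{equation}
For a failure probability $\delta'\in(0,1)$, choose
\begin{equation}\label{eq:parameters}
\nu=2^{12}hs\eta^2,\qquad m=\left\lceil\frac{2g}{\nu}\right\rceil,\qquad
T=\frac{\nu}{2\eta},\qquad
B=\left\lceil\frac{10\nu}{\eta^2}\log\frac{2d}{\delta'}\right\rceil .
\end{equation}

\begin{proposition}\label{prop:clip}
Under these assumptions, $\|\hat L-\rho\|_\infty\le\eta$ with probability at
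least $1-\delta'$. Furthermore, $B\le Chs\log(2d/\delta')$ and
$Bm\le Cg\eta^{-2}\log(2d/\delta')$.
\end{proposition}

\begin{proof}
Write $Z=Y_a(\Delta)+\frac1m\sum_t(X_{a,o_t}-Y_a(\rho))$. Given $a$, the terms
of the sum are independent and centered. Lemma~\ref{lem:moments} and
\eqref{eq:frobenius} yield
\[
\E Z=\Delta,\qquad
\E Z^2\preceq\E_aY_a(\Delta)^2+\frac1m\E_\rho X_{a,o}^2\preceq\nu\,\I .
\]
For real $x$ we have $|x-c_T(x)|\le x^2/(4T)$. Thus
$\pm(Z-c_T(Z))\preceq Z^2/(4T)$, and
\[
\|\E c_T(Z)-\Delta\|_\infty\le\nu/(4T)=\eta/2 .
\]
The matrices $A_i=c_T(Z_i)-\E c_T(Z_i)$ are independent and centered. They obey
$\|A_i\|_\infty\le2T$ and $\E A_i^2\preceq\nu\I$. For such matrices, the matrix
Bernstein inequality \cite[Theorem~1.4]{Tropp} states that
\[
\Pr\left[\Big\|\frac1B\sum_iA_i\Big\|_\infty\ge t\right]
\le2d\exp\left(-\frac{Bt^2/2}{\nu+2Tt/3}\right).
\]
At $t=\eta/2$ the right side is $2d\exp(-3B\eta^2/(28\nu))\le\delta'$. This
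proves the first claim. The bound on $B$ is immediate. For the bound on $Bm$,
use $m\le(2g+\nu)/\nu$ and $\nu\le2^{12}h\eta\le2^7g$.
\end{proof}

\section{Conversion into a state of low rank}\label{app:conversion}

\begin{proposition}\label{prop:projection}
Let $\rho$ be a state of rank at most $r_0$, and let $\hat L$ be hermitian with
$\|\hat L-\rho\|_\infty\le\eta$. Let $s$ be an integer with
$\min\{r_0,1/\eta\}\le s\le d$. With probability at least $1-\delta'$, the state
\eqref{eq:projection} obeys $\|\omega'-\rho\|_\infty\le15\eta$.
\end{proposition}

Put $P=QQ^\dagger$ and $P^\perp=\I-P$. The following lemma is a version of the
standard analysis of subspace iteration \cite{HMT}.

\begin{lemma}\label{lem:subspace}
With probability at least $1-\delta'$, $\|\hat LP^\perp\|_\infty\le4\eta$.
\end{lemma}

\begin{proof}
Assume $s<d$, since otherwise $P^\perp=0$. The $(s+1)$st eigenvalue of $\rho$ is
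at most $\eta$. Hence the $(s+1)$st singular value of $\hat L$ is at most
$2\eta$. Let the isometry $E$ collect eigenvectors of $\hat L$ for the $s$
eigenvalues of largest modulus.

The matrix $G=\Omega^\dagger E$ is a standard complex Gaussian $s\times s$
matrix. The squared distance $t_i$ from its $i$th column to the span of the
others is exponential with mean one, and $\|G^{-1}\|_2^2=\sum_i1/t_i$. With
probability at least $1-\delta'/2$, all $t_i$ are at least $\delta'/(2s)$. By
Markov's inequality, $\|\Omega\|_2^2\le2ds/\delta'$ with probability at least
$1-\delta'/2$. On both events,
$\|G^{-1}\|_\infty\|\Omega\|_\infty\le2d^2/\delta'$.

Let $y$ be a unit vector with $Py=0$. Write $\hat L^qy=Ec+w$ with
$E^\dagger w=0$, so that $|w|\le(2\eta)^q$. Since $\Omega^\dagger\hat L^qy=0$,
we have $c=-G^{-1}\Omega^\dagger w$. Jensen's inequality for the spectral
measure of $y$ now gives
\[
|\hat Ly|^q\le|\hat L^qy|\le(1+2d^2/\delta')(2\eta)^q\le(4\eta)^q .\qedhere
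\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:projection}]
On the event of Lemma~\ref{lem:subspace},
\[
\|\hat L-P\hat LP\|_\infty\le8\eta,\qquad
\tr(P^\perp\rho)\le\min\{1,r_0\|\rho P^\perp\|_\infty\}
\le\min\{1,5r_0\eta\}\le5s\eta .
\]
Let $\Pi$ project onto the support of $\omega'$. Then
$1=\tr(\Pi\hat L)-x_0\tr\,\Pi\le1+(\eta-x_0)\tr\,\Pi$, so $x_0\le\eta$. In the
other direction,
\[
1\ge\tr(P\hat L)-sx_0\ge\tr(P\rho)-s\eta-sx_0\ge1-6s\eta-sx_0,
\]
so $x_0\ge-6\eta$. The eigenvalues $\lambda_i$ of $Q^\dagger\hat LQ$ are at
least $-\eta$. Therefore
$\lambda_i-[\lambda_i-x_0]_+=\min\{\lambda_i,x_0\}$ lies in $[-6\eta,\eta]$, and
$\|\omega'-P\hat LP\|_\infty\le6\eta$. The triangle inequality gives the bound
$6\eta+8\eta+\eta$.
\end{proof}

\section{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In round $j$, use the failure probability $\delta_j=2^{j-J-2}\delta$ in both
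propositions. We claim that $\|\omega_j-\rho\|_\infty\le2^{-j}$ for all
$j\le J$, except with probability $\sum_j2\delta_j\le\delta$.

The case $j=0$ holds for any two states. Suppose that the bound holds for $j-1$,
and condition on the earlier rounds. Then
$\|\omega_{j-1}-\rho\|_\infty\le32\eta$ with $\eta=2^{-j-4}$, and the data of
round $j$ are independent of $\omega_{j-1}$. Propositions~\ref{prop:clip} and
\ref{prop:projection} give $\|\omega_j-\rho\|_\infty\le15\eta\le2^{-j}$, except
with probability $2\delta_j$. This proves the claim.

The $J$ rounds use at most
\[
Cg\sum_{j=1}^J4^j\left(\log(8d/\delta)+(J-j)\log2\right)
\le C_0\,g\,4^J\log(d/\delta)
\]
copies, for an absolute constant $C_0\ge1$. Choose the largest $J\ge1$ for which
the right side is at most $n$, or $J=0$ if there is none. In either case,
$2^{-J}\le2\sqrt{C_0g\log(d/\delta)/n}$. This proves the operator-norm bound,
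and \eqref{eq:trace} gives the trace-norm bound.

Since $2^J\le\sqrt{n/g}$, every round has $s\le16s_*$ and $B=\Ot(hs_*)$. Summing
\eqref{eq:cost} over the $O(\log n)$ rounds gives the stated resources. Finally,
$hds_*^2\le(hd/g)\,n$. The ratio $hd/g$ equals $3/2$ for stabilizer bases and
$1$ for Pauli observables. For Pauli bases it equals
$((2+\sqrt2)/3)^k\le(3^k)^{0.12}\le n^{0.12}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:confidence}]
The first inequality follows from \eqref{eq:guarantee}. Let $\Pi$ project onto
the support of $\rho$, and let $r$ be its rank. On the same event,
$\tr(\Pi\hat\rho_n)\ge1-r\tau$. Hence $\sigma_r(\hat\rho_n)\le r\tau$ and
$R\le4r\tau$.
\end{proof}

\section{Improved guarantee for the block measurement}\label{app:block}

Assume for now that $p^3\le d$, so that $p^3\le b\le d$. A frame $U$ defines the
rank-$b$ projectors $\Pi_x=U^\dagger(\proj{x}\otimes\I_b)U$ and two maps
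\[
\mathcal P(A)=\sum_x\Pi_xA\Pi_x,\qquad\mathcal Q(A)=\sum_x\tr(\Pi_xA)\,\Pi_x .
\]
Both $\mathcal P$ and $\mathcal Q/b$ are orthogonal projections on matrix space
that fix $\I$. Their ranks are $db$ and $d/b$. Clifford conjugation acts
irreducibly on traceless matrices, so Schur's lemma gives, for traceless $A$,
\begin{equation}\label{eq:twirl}
\E\,\mathcal P(A)=\gamma A,\qquad
\gamma=\frac{db-1}{d^2-1}\ge\frac{b}{2d},\qquad
\E\,\mathcal Q(A)=\frac{d-b}{d^2-1}A .
\end{equation}

Let $K$ be a large absolute integer. In a round with values $\eta$ and $s$, draw
$B=Kp^3s$ independent frames and measure $m=\lceil Kd/(B\eta^2)\rceil$ copies in
each. Since $B\le Kd/\eta$, the number $N=Bm$ of copies obeys
\begin{equation}\label{eq:N}
Kd/\eta^2\le N\le2Kd/\eta^2 .
\end{equation}
Our choice of $J$ will ensure $N\le n$. Copy $t$ yields a block projector
$\Pi_t$ and a unit vector $v_t$ in its range. Replace \eqref{eq:L} by
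\begin{equation}\label{eq:blockL}
\hat L=\omega+\frac1\gamma\left[
\frac1N\sum_{t=1}^N\big((b+1)v_tv_t^\dagger-\Pi_t\big)
-\frac1B\sum_{i=1}^B\mathcal P_i(\omega)\right].
\end{equation}

\begin{proposition}\label{prop:block}
If $\omega$ is a state with $\|\rho-\omega\|_\infty\le32\eta$, then
\eqref{eq:blockL} obeys $\|\hat L-\rho\|_\infty\le\eta$ with probability at
least $1-3e^{-p}$.
\end{proposition}

With $\Delta=\rho-\omega$ and $i(t)$ the frame of copy $t$, the error splits as
\begin{equation}\label{eq:split}
\hat L-\rho=\left[\frac1{\gamma B}\sum_i\mathcal P_i(\Delta)-\Delta\right]
+\frac{S}{\gamma N},\qquad
S=\sum_t\left((b+1)v_tv_t^\dagger-\Pi_t-\mathcal P_{i(t)}(\rho)\right).
\end{equation}

Write $\Lp{A}=(\E\|A\|_\infty^p)^{1/p}$. By Markov's inequality,
$\|A\|_\infty\le e\Lp{A}$ except with probability $e^{-p}$. A maximum of at most
$e^p$ variables has $L_p$ norm at most $e$ times the largest individual $L_p$
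norm. Note that $e^p\ge\max\{d^2,N\}$. We use three published inequalities.
\begin{itemize}
\item[(a)] \emph{Hypercontractivity} \cite[Theorem~9.21]{OD}. A polynomial of
degree two in independent uniform signs has $L_p$ norm at most $p-1$ times its
$L_2$ norm. Complex coefficients follow by separating real and imaginary parts.
Since $p$ is even, $2p$-wise independence suffices.
\item[(b)] \emph{Matrix Rosenthal inequalities} \cite[Theorem~A.1]{CGT}, combined
with symmetrization. For independent hermitian $d\times d$ matrices $A_t$, with
$d\ge3$ and $p\ge2\log d$,
\[
\Lp{\sum_t(A_t-\E A_t)}\le C\sqrt p\,\Big\|\sum_t\E A_t^2\Big\|_\infty^{1/2}
+Cp\Lp{\max_t\|A_t\|_\infty}.
\]
If all $A_t\succeq0$, then also
$\Lp{\sum_tA_t}\le C\|\sum_t\E A_t\|_\infty+Cp\Lp{\max_t\|A_t\|_\infty}$.
\item[(c)] \emph{Intrinsic freeness} \cite[Theorem~1.2]{BBvH}. Let $G$ be a
centered $d_1\times d_2$ matrix with jointly Gaussian entries. Put
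\[
\varsigma^2=\max\{\|\E GG^\dagger\|_\infty,\|\E G^\dagger G\|_\infty\},\qquad
w^2=\sup_{\|A\|_2\le1}\E|\tr(A^\dagger G)|^2 .
\]
Applied to the hermitian dilation of $G$, the theorem gives
$\|G\|_\infty\le2\varsigma+C\sqrt{\varsigma w}\log^{3/4}(d_1+d_2)+Cwt$, except
with probability $e^{-t^2}$. Hence $\Lp{G}\le C(\varsigma+p^{3/2}w)$ for
$p\ge\log(d_1+d_2)$.
\end{itemize}
The constants $C$ in the next three steps do not depend on $K$.

\subsection{Step I: averaging over frames}

Random signs followed by a Hadamard transform flatten vectors \cite{AC}. Two
such layers flatten traceless matrices.

\begin{lemma}\label{lem:flat}
For traceless $A$, $\Lp{\max_{x,y}|(UAU^\dagger)_{xy}|}\le9p\|A\|_2/d$.
\end{lemma}

\begin{proof}
Condition on $V$ and absorb it into $A$. If $D$ has signs $\varepsilon_i$, then
\[
(HDADH)_{xy}=\frac1d\sum_{i\ne l}(-1)^{x\cdot i+y\cdot l}
\varepsilon_i\varepsilon_lA_{il}+\frac1d\sum_i(-1)^{(x+y)\cdot i}A_{ii}.
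\]
By (a), the first term has $L_p$ norm at most $\mu=\sqrt2\,p\|A\|_2/d$. The
second vanishes for $x=y$. Thus every diagonal entry of $A'=HD_1AD_1H$ has $L_p$
norm at most $\mu$. Apply the same identity to $A'$ and $D_2$. The first term is
again bounded by $\mu$, because $\|A'\|_2=\|A\|_2$. The second is bounded by
$\mu$ by the triangle inequality. The maximum over $d^2$ entries costs a factor
$e$.
\end{proof}

Both $\|\mathcal P(A)\|_\infty$ and $\|\mathcal Q(A)\|_\infty$ are at most $b$
times the largest entry of $UAU^\dagger$ in modulus. Let $\mathcal R$ be either
map and let $A$ be traceless and hermitian. Since $p\le B\le e^p$,
Lemma~\ref{lem:flat} and (b) give
\[
\Lp{\frac1B\sum_i\mathcal R_i(A)-\E\mathcal R(A)}
\le C\,\frac bd\sqrt{\frac{p^3}{B}}\,\|A\|_2
=C\,\frac bd\,\frac{\|A\|_2}{\sqrt{Ks}} .
\]
Apply this to $\mathcal P$ with $A=\Delta$, and to $\mathcal Q$ with
$A=\rho-\I/d$. Use \eqref{eq:frobenius}, \eqref{eq:twirl} and
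$\mathcal Q(\I/d)=(b/d)\I$. Except with probability $2e^{-p}$,
\begin{equation}\label{eq:goodframes}
\Big\|\frac1{\gamma B}\sum_i\mathcal P_i(\Delta)-\Delta\Big\|_\infty
\le\frac{C\eta}{\sqrt K},\qquad
\Big\|\frac1B\sum_i\mathcal Q_i(\rho)\Big\|_\infty\le\frac{Cb}{d}.
\end{equation}
In Steps II and III we fix frames that satisfy \eqref{eq:goodframes}. The copies
are then independent.

\subsection{Step II: a Gaussian model for the outcomes}

The outcome of one copy can be generated as follows. Choose a block $\Pi$ with
probability $\tr(\Pi\rho)$. Choose a unit eigenvector $\psi$ of $\Pi\rho\Pi$
with probability proportional to its eigenvalue. Finally, draw $v$ with density
$b|\langle\psi,v\rangle|^2$ relative to the uniform measure on the unit sphere
of the block. In particular,
\[
\E\,\Pi=\mathcal Q(\rho),\qquad\E\,\psi\psi^\dagger=\mathcal P(\rho),\qquad
\psi\psi^\dagger\preceq\Pi .
\]

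Given $\Pi$ and $\psi$, let $\xi$ be a circular complex Gaussian vector with
covariance $\Pi-\psi\psi^\dagger$. Let $z\in\mathbb{C}$ be independent, with
density $|z|^2e^{-|z|^2}/\pi$. Then $\E|z|^2=2$ and $\Lp{|z|^2}\le Cp$. The
vector $u=\xi+z\psi$ has density $|\langle\psi,u\rangle|^2$ relative to the
standard Gaussian measure on the block. In polar coordinates, $u/|u|$ has the
law of $v$, and $|u|^2$ is independent of it with mean $b+1$.

We may therefore take $v=u/|u|$, and
$\E[uu^\dagger\mid\Pi,\psi,v]=(b+1)vv^\dagger$. Jensen's inequality and the
expansion of $uu^\dagger$ yield
\begin{equation}\label{eq:three}
\Lp{S}\le\Lp{S_1}+2\Lp{S_2}+\Lp{S_3},
\end{equation}
where
\[
S_1=\sum_t(\xi_t\xi_t^\dagger-\Pi_t+\psi_t\psi_t^\dagger),\qquad
S_2=\sum_t\xi_t(z_t\psi_t)^\dagger,\qquad
S_3=\sum_t\left((|z_t|^2-1)\psi_t\psi_t^\dagger-\mathcal P_{i(t)}(\rho)\right).
\]

\subsection{Step III: concentration without a dimensional factor}

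\begin{lemma}\label{lem:gauss}
Condition on all $\Pi_t$ and $\psi_t$. For fixed vectors $y_1,\dots,y_N$ in
$\mathbb{C}^d$ or $\mathbb{C}^N$,
\[
\Lp{\sum_t\xi_ty_t^\dagger}\le C\Big\|\sum_t|y_t|^2\Pi_t\Big\|_\infty^{1/2}
+C\sqrt b\,\Big\|\sum_ty_ty_t^\dagger\Big\|_\infty^{1/2}.
\]
\end{lemma}

\begin{proof}
The Gaussian matrix $G=\sum_t\xi_ty_t^\dagger$ obeys
$\E GG^\dagger\preceq\sum_t|y_t|^2\Pi_t$ and
$\E G^\dagger G\preceq b\sum_ty_ty_t^\dagger$. Moreover,
\[
\E|\tr(A^\dagger G)|^2\le\sum_t|Ay_t|^2
\le\|A\|_2^2\,\Big\|\sum_ty_ty_t^\dagger\Big\|_\infty .
\]
The claim follows from (c) and $p^3\le b$.
\end{proof}

Put $\Lambda=Nb/d$, so that $\Lambda\ge b\ge p^3$. By \eqref{eq:goodframes},
$\|\sum_t\E\Pi_t\|_\infty\le C\Lambda$. Let
$\Gamma=\sum_t(1+|z_t|^2)\Pi_t$. The second inequality in (b) gives
\begin{equation}\label{eq:Gamma}
\Lp{\Gamma}\le C(\Lambda+p^2)\le C\Lambda .
\end{equation}

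\emph{The term $S_3$.} The matrices $A_t=(|z_t|^2-1)\psi_t\psi_t^\dagger$ have
means $\mathcal P_{i(t)}(\rho)$ and obey $\E A_t^2\preceq3\,\E\Pi_t$. By (b),
$\Lp{S_3}\le C(\sqrt{p\Lambda}+p^2)\le C\sqrt{b\Lambda}$.

\emph{The term $S_2$.} Condition also on the $z_t$ and apply
Lemma~\ref{lem:gauss} with $y_t=z_t\psi_t$. Both sums in that lemma are
dominated by $\Gamma$. Hence \eqref{eq:Gamma} gives
$\Lp{S_2}\le C\sqrt{b\Lambda}$.

\emph{The term $S_1$.} Condition on the $\Pi_t$, $\psi_t$ and $z_t$. Let $\Xi$
have columns $\xi_t$, so that $S_1=\Xi\Xi^\dagger-\E\,\Xi\Xi^\dagger$. Let
$\Xi'$ be an independent copy, with columns $\xi_t'$. The pair
$(\Xi\pm\Xi')/\sqrt2$ has the same law as $(\Xi,\Xi')$. With Jensen's
inequality, this gives
\[
\Lp{S_1}\le\Lp{\Xi\Xi^\dagger-\Xi'\Xi'^\dagger}
=\Lp{\Xi\Xi'^\dagger+\Xi'\Xi^\dagger}\le2\Lp{\Xi\Xi'^\dagger}.
\]
Fix $\Xi'$, apply Lemma~\ref{lem:gauss} with $y_t=\xi_t'$, and then average over
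$\Xi'$:
\[
\Lp{\Xi\Xi'^\dagger}\le C\Lp{\max_t|\xi_t'|}\|\Gamma\|_\infty^{1/2}
+C\sqrt b\,\Lp{\Xi'} .
\]
Gaussian concentration gives
$\Lp{\max_t|\xi_t'|}\le C(\sqrt b+\sqrt p)\le C\sqrt b$. Lemma~\ref{lem:gauss},
with $y_t$ the standard basis of $\mathbb{C}^N$, gives
$\Lp{\Xi'}\le C(\|\Gamma\|_\infty^{1/2}+\sqrt b)$. Removing the conditioning
with \eqref{eq:Gamma}, we obtain
$\Lp{S_1}\le C(\sqrt{b\Lambda}+b)\le C\sqrt{b\Lambda}$.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Insert the three bounds into \eqref{eq:three}. By \eqref{eq:twirl} and
\eqref{eq:N}, except with probability $e^{-p}$,
\[
\frac{\|S\|_\infty}{\gamma N}\le\frac{Cd\sqrt{b\Lambda}}{bN}
=C\sqrt{\frac dN}\le\frac{C\eta}{\sqrt K}.
\]
Combine this with \eqref{eq:split} and \eqref{eq:goodframes}, and choose $K$
large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

Suppose first that $p^3\le d$. Run the procedure of Table~\ref{tab:box} with
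$r_0=d$ and with \eqref{eq:blockL} in place of \eqref{eq:L}. By \eqref{eq:N},
$J$ rounds use at most $C_1d\,4^J$ copies, for an absolute constant $C_1\ge1$.
Choose the largest $J\ge1$ for which this is at most $n$, or $J=0$ if there is
none. Since $2^J\le n$, we have $3e^{-p}\le\delta/(2n)\le\delta_j$ in every
round. The induction in Appendix~\ref{app:main} therefore applies with
Proposition~\ref{prop:block} in place of Proposition~\ref{prop:clip}. It gives
\eqref{eq:guarantee} with $\tau=2\sqrt{C_1d/n}$.

It remains to count operations. To generate the signs of $D_i$, draw a uniformly
random polynomial $f$ of degree less than $2p$ over $\mathbb{F}_d$. Let the sign
at $x$ be determined by the first bit of $f(x)$. These signs are $2p$-wise
independent. Computing $f(x)$ reversibly on ancillas, applying the sign and
uncomputing takes $\mathrm{poly}(k,p)$ gates. Thus $U$ has a circuit of size
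$\Ot(1)$ and can be applied to a classical vector in time $\Ot(d)$. Sampling and
implementing the Haar-random basis costs $\mathrm{poly}(b)=\Ot(1)$ per copy.

In its own frame, the contribution of each frame to \eqref{eq:blockL} is block
diagonal, with $db$ entries. Recording an outcome changes $b^2$ of them.
Computing $\mathcal P_i(\omega)$ costs $\Ot(ds)$, and applying $\hat L$ to a
vector costs $\Ot(Bd+ds)$. Hence \eqref{eq:cost} holds with $B=\Ot(s)$. Since
$ds^2\le256\,d\,4^J\le256\,n$, the total time is $\Ot(n)$.

Finally, suppose that $p^3>d$, so that the uniform POVM is used. By
\cite[Theorem~5]{GKKT}, there are absolute constants $c_1,c_2>0$ such that the
ordinary least-squares estimator obeys
\[
\Pr[\|\hat L-\rho\|_\infty\ge\eta]\le2\exp(c_1d-c_2n\eta^2),\qquad0\le\eta\le1 .
\]
Choose $\eta$ so that the right side equals $\delta$. If this requires $\eta>1$,
the claim is trivial. Otherwise apply Proposition~\ref{prop:projection} with
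$s=d$, in which case $P=\I$ and the projection cannot fail. Together with
\eqref{eq:trace}, this gives \eqref{eq:guarantee}. The cost is
$n\,\mathrm{poly}(d)=\Ot(n)$, because $d<p^3$. \qed

\end{document}
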